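\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Vt}{\widetilde V_t^\gamma}
\newcommand{\Vmax}{V_{\max}}

\title{Anytime Lower Bounds for Discounted Least Squares:\\ A Short Proof by Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets for discounted least squares require a boundary for a self-normalized noise process. Wu (2026) proved that a deterministic boundary holding with probability $1-\delta$ up to time $T$ must reach order $R\sqrt{\log(T/\delta)}$, where $R$ is the noise level, provided that $\delta\le 1/2$ and $T/\delta$ is large. We derive this rate from one observation: the set of noise sequences that respect the boundary has $2T$ translates that are disjoint from it and from each other. Adding their Gaussian probabilities gives the result, with an explicit constant and for every $T\ge1$. No Gaussian tail estimate is needed. The same inequality shows that every bounded radius is crossed almost surely. A short conditioning step recovers the quantile form of Wu's bound and improves it by a factor $1+\gamma$, where $\gamma$ is the discount.
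\end{abstract}

\section{Introduction}\label{Sec:Intro}

A sequential learner consults its confidence sets in every round, so it needs them to be correct in all rounds at once. For ridge regression, this guarantee comes from the self-normalized inequality of \citet{APS11}. When the unknown parameter drifts, old data are commonly discounted, and \citet{RVC19} stated a corresponding guarantee whose radius stays bounded in time.

\citet{Wu26} refuted that statement and determined how fast a valid radius has to grow. The main result there, Proposition~2, bounds the radius from below by a Gaussian quantile and concludes that it must reach order $R\sqrt{\log(T/\delta)}$ by time $T$. The proof reduces the problem to $T$ independent events, takes a $T$th root, estimates that root, and then quotes a lower bound on the Gaussian tail.

This note reaches the rate directly. Take a noise sequence whose path stays inside the boundary, and move its $t$th term up or down by the full width of the band. The new path makes its first exit at time $t$, on the side we chose. The $2T$ choices therefore produce disjoint sets of failures. The formula for the Gaussian density shows that none of these sets is too small, while together they have probability at most $\delta$. This comparison is the lower bound.

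\paragraph{Relation to prior work.} The scalar example, the almost-sure crossing and the rate are due to \citet{Wu26}. Adding the Gaussian measures of disjoint translates is a classical device for small-ball probabilities \citep{KL93}. Our contribution is to apply it with translates indexed by the time and side of the first exit. This shortens the proof, removes the requirement that $T/\delta$ be large, and covers the counterexample at the same time. Section~\ref{Sec:Related} compares the two proofs and gives further credits.

\paragraph{Organization.} Section~\ref{Sec:Background} fixes the model, and Section~\ref{Sec:Results} states the results. Section~\ref{Sec:Translation} proves the translation inequality. Section~\ref{Sec:Related} covers related work and two by-products. The propositions are deduced in Appendix~\ref{App:Proofs}. None of the proofs relies on a cited result.

\section{Background and the Boundary Problem}\label{Sec:Background}

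\paragraph{Discounted estimation.} Fix $\gamma\in(0,1)$ and $\lambda,L,R>0$. The model class consists of all predictable features $X_t\in\R^d$ with $\|X_t\|_2\le L$ and all adapted, conditionally $R$-sub-Gaussian noises $\eta_t$. The stochastic error of the discounted ridge estimator is governed by
\[
S_t^\gamma\triangleq\sum_{s=1}^t\gamma^{t-s}\eta_sX_s,
\qquad
\Vt\triangleq\lambda I_d+\sum_{s=1}^t\gamma^{2(t-s)}X_sX_s^\top .
\]

\paragraph{Anytime boundaries.} Write $\|u\|_A\triangleq\sqrt{u^\top Au}$. A deterministic sequence $B_t\ge0$ is an \emph{anytime boundary at level} $\delta\in(0,1)$ if
\[
\P\left(\|S_t^\gamma\|_{(\Vt)^{-1}}\le B_t\text{ for all }t\ge1\right)\ge1-\delta .
\]
The sequence proposed in Corollary~3 of \citet{RVC19} is
\begin{equation}\label{Eq:Radius}
r_t^\gamma(\delta)\triangleq R\sqrt{2\log\frac1\delta+d\log\left(1+\frac{L^2(1-\gamma^{2t})}{\lambda d(1-\gamma^2)}\right)},
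\end{equation}
which is bounded in $t$. A boundary for the whole class must work for each of its members, so one example suffices for a lower bound.

\section{The Counterexample and Lower Bounds for Anytime Boundaries}\label{Sec:Results}

We first state the qualitative result and then the main, quantitative one. They contain Propositions~1 and~2 of \citet{Wu26}, respectively.

\subsection{The scalar Gaussian example}

Following \citet{Wu26}, let $d=L=1$ and $X_t=1$, and let the $\eta_t$ be independent $\mathcal N(0,R^2)$ variables. Then
\begin{equation}\label{Eq:Example}
S_t^\gamma=\sum_{s=1}^t\gamma^{t-s}\eta_s,
\qquad
\Vt=\lambda+\frac{1-\gamma^{2t}}{1-\gamma^2}\le\Vmax\triangleq\lambda+\frac1{1-\gamma^2}.
\end{equation}
We work with this process from now on. For other values of $d$ and $L$, a constant feature of length $L$ gives the same normalized process with $\lambda/L^2$ in place of $\lambda$.

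\begin{proposition}[Almost-sure crossing]\label{Prop:Crossing}
For every bounded deterministic sequence $B_t\ge0$, and in particular for \eqref{Eq:Radius},
\[
\P\left(\exists t\ge1:\frac{|S_t^\gamma|}{\sqrt{\Vt}}>B_t\right)=1 .
\]
\end{proposition}

\subsection{The size of a valid boundary}

Let $\Phi$ denote the distribution function of $\mathcal N(0,1)$.

\begin{proposition}[Main lower bound]\label{Prop:Main}
Let $T\ge1$ and $\delta\in(0,1)$, and suppose that the number $C$ satisfies
\[
\P\left(\max_{1\le t\le T}\frac{|S_t^\gamma|}{\sqrt{\Vt}}\le C\right)\ge1-\delta .
\]
If $\delta\le1/2$, then
\begin{equation}\label{Eq:Rate}
C\ge\frac{R}{\sqrt{2\Vmax}}\sqrt{\log\frac T\delta}.
\end{equation}
Moreover, for every $\delta\in(0,1)$,
\begin{equation}\label{Eq:Quantile}
C\ge\frac{R}{\sqrt{\Vmax}}\,\Phi^{-1}\left(\frac{1+(1-\delta)^{1/T}}2\right).
\end{equation}
\end{proposition}

In \citet{Wu26}, the bound \eqref{Eq:Rate} has an unspecified constant $c_{\gamma,\lambda}$ and requires $T/\delta$ to exceed an unspecified threshold. The bound \eqref{Eq:Quantile} appears there with its right-hand side divided by $1+\gamma$. We prove both propositions in Appendix~\ref{App:Proofs}.

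\begin{corollary}[Anytime boundaries]\label{Cor:Anytime}
Every anytime boundary at level $\delta\le1/2$ satisfies
\[
\max_{1\le t\le T}B_t\ge\frac{R}{\sqrt{2\Vmax}}\sqrt{\log\frac T\delta}
\qquad\text{for all }T\ge1 .
\]
If the boundary is nondecreasing, the same bound holds for $B_T$.
\end{corollary}
\begin{proof}
Apply \eqref{Eq:Rate} with $C=\max_{t\le T}B_t$.
\end{proof}

\section{The Translation Argument}\label{Sec:Translation}

The rate and the almost-sure crossing are both read off from the next inequality.

\begin{lemma}\label{Lem:Translation}
Let $x_1,\dots,x_T\ge0$ and $p\triangleq\P\left(|S_t^\gamma|\le Rx_t\text{ for all }t\le T\right)$. Then
\begin{equation}\label{Eq:Translation}
p+2p\sum_{t=1}^Te^{-2x_t^2}\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $R=1$. View each $S_t^\gamma$ as a function of the noise vector $z\in\R^T$, which has the standard Gaussian law $\mu$ with density $\varphi$. Since hyperplanes are null, the set
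\[
K\triangleq\left\{z:|S_t^\gamma(z)|<x_t\text{ for all }t\le T\right\}
\]
has measure $p$. Let $h_t$ be $2x_t$ times the $t$th coordinate vector.

Adding $\pm h_t$ to $z$ leaves $S_1^\gamma,\dots,S_{t-1}^\gamma$ unchanged and adds $\pm2x_t$ to $S_t^\gamma$. Hence the path first leaves the band at time $t$, upward on $K+h_t$ and downward on $K-h_t$. On $K$ it does not leave at all. The $2T+1$ sets $K,K\pm h_1,\dots,K\pm h_T$ are therefore disjoint, and their measures sum to at most one. Finally, since $\cosh\ge1$,
\[
\mu(K+h_t)+\mu(K-h_t)
=2e^{-\|h_t\|_2^2/2}\int_K\cosh(z^\top h_t)\,\varphi(z)\,dz
\ge2p\,e^{-2x_t^2}.\qedhere
\]
\end{proof}

\section{Related Work and Further Consequences}\label{Sec:Related}

\subsection{Comparison with earlier arguments}

\paragraph{\citet{Wu26}.} This is the only earlier proof of the lower bound that we know, and it is already elementary. It has five steps: (i) write $\eta_t=S_t^\gamma-\gamma S_{t-1}^\gamma$ to confine every noise to an interval; (ii) factor the probability by independence; (iii) take a $T$th root to obtain the quantile bound; (iv) estimate $1-(1-\delta)^{1/T}$ by two calculus inequalities; (v) invert a quoted Gaussian tail bound for small tail probabilities. Steps (i) and (ii) are also carried out separately for the counterexample.

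Our proof of the rate uses none of these steps. Its only ingredients are disjointness and $\cosh\ge1$, and \eqref{Eq:Rate} follows by rearranging \eqref{Eq:Translation}. The tail bound quoted in step (v) is even recovered as the case $T=1$. The quantile bound is thus no longer a step toward the rate. We include it to retain the full statement; its proof is about as long as steps (i)--(iii) and gives a better constant. As $T/\delta\to\infty$, it is numerically stronger than \eqref{Eq:Rate} by a constant factor.

\paragraph{Gaussian small-ball estimates.} The $\cosh$ computation is the usual proof of the Gaussian shift inequality, commonly credited to Borell; see the survey of \citet{LS01}. \citet{KL93} sum that inequality over disjoint translates to relate small-ball probabilities to metric entropy, and Lemma~\ref{Lem:Translation} is an explicit finite-dimensional use of their idea. The proof of \eqref{Eq:Quantile} combines successive conditioning with the one-dimensional case of the inequality of \citet{And55}. This is also a standard technique; see, for instance, \citet{MR95}.

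\paragraph{Discounted processes.} \citet{NK07} study first-passage times of first-order autoregressions by martingale methods. \citet{CHKS26} prove a fixed-time minimax lower bound for estimating discounted sums, and obtain time-uniform upper bounds by a union bound.

\subsection{Two by-products}

\paragraph{Confidence allocation is necessary.} The repair of \eqref{Eq:Radius} in \citet{Wu26} divides $\delta$ among the rounds. Lemma~\ref{Lem:Translation} gives a converse. For an anytime boundary at level $\delta\le1/2$, take $x_t=B_t(\Vt)^{1/2}/R$ and put $\delta_t\triangleq e^{-2x_t^2}$. For every $T$ we have $2p\ge1$ and $1-p\le\delta$, so
\[
B_t=R\sqrt{\frac{\log(1/\delta_t)}{2\Vt}}
\qquad\text{with}\qquad
\sum_{t=1}^\infty\delta_t\le\delta .
\]
Thus every valid boundary, monotone or not, comes from a division of $\delta$ among the rounds.

\paragraph{Other forgetting rules.} The proofs use only that $S_t^\gamma-\eta_t$ is a function of the earlier noises and that $\Vt\le\Vmax$. Both propositions therefore also hold for a sliding window of length $w$, with $\Vmax=\lambda+w$.

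\appendix

\section{Proofs for Section~\ref{Sec:Results}}\label{App:Proofs}

\subsection{Proof of Proposition~\ref{Prop:Crossing}}

\begin{proof}
Apply Lemma~\ref{Lem:Translation} with every $x_t$ equal to $x\triangleq\sqrt{\Vmax}\,\sup_sB_s/R$. The probability of never crossing is at most $(1+2Te^{-2x^2})^{-1}$ for every $T$, so it is zero.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop:Main}}

\begin{proof}
Put $x\triangleq C\sqrt{\Vmax}/R$ and $p\triangleq\P(\max_{t\le T}|S_t^\gamma|\le Rx)$. The hypothesis gives $x\ge0$ and $p\ge1-\delta$. If $\delta\le1/2$, then $2p\ge1$, and Lemma~\ref{Lem:Translation} yields
\[
Te^{-2x^2}\le2p\,Te^{-2x^2}\le1-p\le\delta ,
\]
which is \eqref{Eq:Rate}.

For \eqref{Eq:Quantile}, condition on $\eta_1,\dots,\eta_{t-1}$. The constraint $|S_t^\gamma|\le Rx$ then places the standard normal variable $\eta_t/R$ in an interval of length $2x$. The normal density decreases with the distance from zero, so the centered interval has the largest probability, namely $2\Phi(x)-1$. Applying this for $t=T,\dots,1$ gives $1-\delta\le p\le(2\Phi(x)-1)^T$, which is \eqref{Eq:Quantile}.
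\end{proof}

\end{document}
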